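# Efficiency of the kernel estimate at a point: a proof by reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galtchouk and Pergamenshchikov found the exact local minimax constant for estimating a regression function at a point under absolute error loss, and showed that the indicator kernel attains it. We give a short self-contained proof, for Gaussian noise and for noise with unknown distribution. The lower bound comes from one reflection of the noise vector and the triangle inequality.

**Key words:** asymptotic efficiency, kernel estimate, local minimax risk, reflection coupling, weak Hölder class.

**AMS Subject Classification:** primary 62G08; secondary 62G20, 62C20.

## 1 Introduction

Exact minimax constants in nonparametric regression are known for only a few losses and function classes [see Nussbaum (1985) for the $L_2$ loss and Korostelev (1993) for the uniform loss]. For estimation at a point, Galtchouk and Pergamenshchikov (2006) introduced vicinities defined by a weak Hölder condition. They proved that the normalized local minimax risk tends to $\sigma/\sqrt\pi$ and that a local average attains this constant. Their approach was carried over to heteroscedastic regression by Brua (2007) and to autoregression by Arkoun and Pergamenchtchikov (2008).

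This paper gives a simpler proof of their result. Our Theorems 3.1, 4.1 and 5.1 are the theorems with the same numbers in the preprint version of [5].

The hard part is the lower bound. The proofs in [5] and [3] truncate the loss, expand a likelihood ratio, remove the remainder by uniform integrability, apply Anderson's lemma and take four successive limits. The usual shortcut, the van Trees inequality, concerns quadratic loss, and its $L_p$ version in Young (2026) requires $p>1$.

We use two observations instead. First, a perturbation that is constant on the whole kernel window satisfies the weak Hölder condition trivially. Second, reflecting the noise in the hyperplane orthogonal to this perturbation preserves its law and produces a second parameter value with *the same data*. The two estimation errors add up to at least the distance between the two parameter values, and averaging this inequality gives the exact constant. No likelihood, posterior distribution, optimal test or truncation appears, and the only limit is $n\to\infty$.

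The ingredients have a history. Averaging over a long parameter interval is a classical way to prove minimaxity (Blyth, 1951), and reflection is a standard coupling of Gaussian laws (Lindvall and Rogers, 1986). The closest method is that of Ziv and Zakai (1969) and Chazan, Zakai and Ziv (1975), who integrate the errors of optimal tests between pairs of parameter values; see Tsang (2023) for a general form. Inequality (3.3) below also follows from their bound. What we contribute is its direct proof by reflection and its use with a flat perturbation.

For the upper bound we keep the decomposition into bias and noise from [5], but handle the whole bias by one comparison of a sum with an integral. For non-Gaussian noise, the replacement argument of Lindeberg (1922), written out in full, takes the place of the truncation and the martingale central limit theorem used in [5] and [3].

Section 2 defines the model and the risk. Sections 3 and 4 prove the two bounds for Gaussian noise, and Section 5 treats unknown noise. Two assumptions are tacit in the preprint and explicit in [3]: the point is interior in the upper bounds, and the noise class contains the Gaussian law in the lower bound of Section 5. Remark 4.1 and the Appendix show that neither can be omitted. The proofs of the theorems do not use the Appendix.

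## 2 Statement of the problem

We observe
$$
y_k=S(x_k)+\xi_k,\qquad x_k=k/n,\quad 1\le k\le n, \tag{2.1}
$$
and wish to estimate $S(z_0)$ for a given $z_0\in[0,1]$. Until Section 5 the $\xi_k$ are i.i.d. $\mathcal N(0,\sigma^2)$.

Fix $0<\alpha<1$, $\beta=1+\alpha$ and $L>0$. Let $\mathcal H(\beta)$ be the class of differentiable functions on $\mathbf R$ whose derivative is $\alpha$-Hölder with some constant. Put
$$
h=n^{-1/(2\beta+1)},\qquad \varphi_n=h^{-\beta}=\sqrt{nh},\qquad I=[z_0-h,z_0+h],
$$
$$
\Omega_h(f)=\int_{-1}^1\big(f(z_0+hz)-f(z_0)\big)\,dz .
$$
For $S_0\in\mathcal H(\beta)$ and $\delta\ge0$, the vicinity $\mathcal U_{\delta,L}(S_0)$ consists of the functions $S=S_0+D$ with
$$
D\in C^1(\mathbf R),\qquad \sup_x|\dot D(x)|\le L,\qquad |\Omega_h(D)|\le\delta/\varphi_n. \tag{2.2}
$$
The proofs are unchanged if one also requires $S\in\mathcal H(\beta)$.

An estimate is a Borel function $\tilde S$ of $y=(y_1,\dots,y_n)$, and its local risk is
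$$
\mathcal R_{\delta,n}(\tilde S,S_0)=\sup_{S\in\mathcal U_{\delta,L}(S_0)}\varphi_n\,\mathbf E_S|\tilde S(y)-S(z_0)|. \tag{2.3}
$$
Throughout, $\eta\sim\mathcal N(0,\sigma^2/2)$, so that $\mathbf E|\eta|=\sigma/\sqrt\pi$.

## 3 Lower bound

**Theorem 3.1.** *For every $z_0\in[0,1]$, $S_0\in\mathcal H(\beta)$ and $\delta\ge0$,*
$$
\liminf_{n\to\infty}\ \inf_{\tilde S}\ \mathcal R_{\delta,n}(\tilde S,S_0)\ge\mathbf E|\eta| .
$$

**Proof.** Let $w=h^{1+\alpha/2}$, so that $w/h\to0$ and $\varphi_nw\to\infty$. Put
$$
V(x)=\big(1-\operatorname{dist}(x,I)^2/w^2\big)_+^2,\qquad b=Lw/4 .
$$
The function $V$ belongs to $\mathcal H(\beta)$ and satisfies $|\dot V|\le4/w$. It equals $1$ on $I$, so $\Omega_h(V)=0$. Hence $S_0+uV\in\mathcal U_{\delta,L}(S_0)$ whenever $|u|\le b$.

Let $m$ and $v$ be the vectors of values of $S_0$ and $V$ at the design points, with $n$ large enough that $v\ne0$. When $S=S_0+uV$ and the noise vector is $\xi$, an estimate $\tilde S$ makes the error
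$$
\ell(u,\xi)=|\tilde S(m+uv+\xi)-S_0(z_0)-u| .
$$
Define
$$
Z=\frac{v\cdot\xi}{\|v\|^2},\qquad \xi'=\xi-2Zv .
$$
Then $Z\sim\mathcal N(0,s^2)$ with $s=\sigma/\|v\|$. The vector $\xi'$ is the reflection of $\xi$ in the hyperplane $v^\perp$, so it has the same law as $\xi$. Since
$$
uv+\xi=(u+2Z)v+\xi',
$$
the estimate takes the same value at $(u,\xi)$ and at $(u+2Z,\xi')$. By the triangle inequality,
$$
\ell(u,\xi)+\ell(u+2Z,\xi')\ge2|Z|. \tag{3.1}
$$

Fix $\xi$ and integrate (3.1) over those $u$ for which both $u$ and $u+2Z$ lie in $[-b,b]$. This set has length at least $2b-2|Z|$, and $\ell\ge0$, so
$$
\int_{-b}^b\ell(u,\xi)\,du+\int_{-b}^b\ell(u,\xi')\,du\ \ge\ 4b|Z|-4Z^2. \tag{3.2}
$$
Each integral has expectation at most $2b\,\mathcal R_{\delta,n}(\tilde S,S_0)/\varphi_n$. Therefore, for every $\tilde S$,
$$
\mathcal R_{\delta,n}(\tilde S,S_0)\ \ge\ \varphi_n\Big(\mathbf E|Z|-\frac{\mathbf EZ^2}{b}\Big)=\varphi_ns\,\Big(\sqrt{\frac2\pi}-\frac sb\Big). \tag{3.3}
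$$

Finally, $\|v\|^2$ lies between the number of design points within distance $h$ of $z_0$ and the number within distance $h+w$. Thus $\|v\|^2/\varphi_n^2$ tends to $2$ if $0<z_0<1$, and to $1$ at an endpoint. Accordingly, $\varphi_ns$ tends to $\sigma/\sqrt2$ or to $\sigma$. In both cases $s/b\to0$, because $\varphi_nb\to\infty$. The right side of (3.3) therefore tends to $\mathbf E|\eta|$ at an interior point and to $\sqrt2\,\mathbf E|\eta|$ at an endpoint. $\square$

## 4 Upper bound

Let $0<z_0<1$, and let $q_n$ be the number of design points in $I$, so that $q_n/\varphi_n^2\to2$. The estimate with the indicator kernel is
$$
\hat S_n=\frac1{q_n}\sum_{x_k\in I}y_k . \tag{4.1}
$$
As in [5], the centre of the vicinity is assumed to satisfy the "zero-constant" Hölder condition
$$
\dot S_0(x)-\dot S_0(z_0)=o(|x-z_0|^\alpha)\qquad\text{as }x\to z_0. \tag{4.2}
$$

**Theorem 4.1.** *Let $0<z_0<1$, and let $S_0\in\mathcal H(\beta)$ satisfy (4.2). Then, for every $\delta\ge0$,*
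$$
\limsup_{n\to\infty}\mathcal R_{\delta,n}(\hat S_n,S_0)\le\mathbf E|\eta|+\delta/2 .
$$
*In particular, $\limsup_{\delta\to0}\limsup_{n\to\infty}\mathcal R_{\delta,n}(\hat S_n,S_0)\le\mathbf E|\eta|$.*

**Proof.** Take $n$ so large that $I\subset(0,1)$. For $S\in\mathcal U_{\delta,L}(S_0)$ put $g=(S-S(z_0))\mathbf 1_I$. Then
$$
\hat S_n-S(z_0)=B_n+\frac{\zeta_n}{\sqrt{q_n}},\qquad
B_n=\frac1{q_n}\sum_{k=1}^ng(x_k),\qquad
\zeta_n=\frac1{\sqrt{q_n}}\sum_{x_k\in I}\xi_k .
$$

On $[0,1]$ we have $|\dot S|\le\Lambda:=L+\max_{[0,1]}|\dot S_0|$. So the total variation of $g$, including its two jumps, is at most $4\Lambda h$. The value $g(x_k)$ differs from the mean of $g$ over $[x_k-1/n,x_k]$ by at most the variation of $g$ on that interval. Summing over $k$ gives
$$
|q_nB_n-nh\,\Omega_h(S)|\le4\Lambda h .
$$
By (4.2), $S_0(z_0+t)-S_0(z_0)=\dot S_0(z_0)t+o(|t|^\beta)$. The linear term integrates to zero, so $\varphi_n\Omega_h(S_0)\to0$. With (2.2) we obtain, uniformly in $S$,
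$$
\varphi_n|B_n|\le\frac{\varphi_n^2}{q_n}\Big(\delta+\varphi_n|\Omega_h(S_0)|+\frac{4\Lambda h}{\varphi_n}\Big)=\frac\delta2+o(1). \tag{4.3}
$$
Consequently
$$
\mathcal R_{\delta,n}(\hat S_n,S_0)\le\frac\delta2+o(1)+\frac{\varphi_n}{\sqrt{q_n}}\,\mathbf E|\zeta_n|, \tag{4.4}
$$
where the term $o(1)$ does not depend on the noise law. Since $\zeta_n\sim\mathcal N(0,\sigma^2)$, the last term tends to $\sigma/\sqrt\pi$. $\square$

**Remark 4.1.** At $z_0\in\{0,1\}$ the proof of Theorem 3.1 gives the lower bound $\sqrt2\,\mathbf E|\eta|$ for every $\delta$. Hence no estimate satisfies the conclusion of Theorem 4.1 at an endpoint.

## 5 Case of unknown noise distribution

Now let the $\xi_k$ be i.i.d. with an unknown density $p\in\mathcal P_{\epsilon,M}$. For fixed $\epsilon,M>0$, this class is defined by the conditions
$$
\mathbf E\xi_1=0,\qquad \mathbf E\xi_1^2=\sigma^2,\qquad \mathbf E|\xi_1|^{2+\epsilon}\le M .
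$$
Let $\mathcal R^*_{\delta,n}$ be the supremum of the risk (2.3) over $p\in\mathcal P_{\epsilon,M}$. If the class contains the $\mathcal N(0,\sigma^2)$ density, then $\mathcal R^*_{\delta,n}$ dominates the Gaussian risk, and Theorem 3.1 gives
$$
\liminf_{n\to\infty}\ \inf_{\tilde S}\ \mathcal R^*_{\delta,n}(\tilde S,S_0)\ge\mathbf E|\eta|. \tag{5.1}
$$
The upper bound holds for every nonempty class $\mathcal P_{\epsilon,M}$.

**Theorem 5.1.** *Let $0<z_0<1$, and let $S_0\in\mathcal H(\beta)$ satisfy (4.2). Then, for every $\delta\ge0$,*
$$
\limsup_{n\to\infty}\mathcal R^*_{\delta,n}(\hat S_n,S_0)\le\mathbf E|\eta|+\delta/2 .
$$
*In particular, $\limsup_{\delta\to0}\limsup_{n\to\infty}\mathcal R^*_{\delta,n}(\hat S_n,S_0)\le\mathbf E|\eta|$.*

**Proof.** By (4.4), we only need $\limsup_n\sup_p\mathbf E|\zeta_n|\le\sigma\sqrt{2/\pi}$.

Fix $a>0$ and let $f(x)=\sqrt{x^2+a^2}$, so that $|x|\le f(x)\le|x|+a$. Put $\kappa=\min(\epsilon,1)$. The first three derivatives of $f$ are bounded, and so
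$$
\big|f(x+t)-f(x)-f'(x)t-\tfrac12f''(x)t^2\big|\le C_a\min(t^2,|t|^3)\le C_a|t|^{2+\kappa}.
$$
In $\zeta_n$, replace the $\xi_k$ one at a time by independent variables $\gamma_k\sim\mathcal N(0,\sigma^2)$. At each step, expand $f$ around the sum of the other terms. That sum is independent of $\xi_k$ and $\gamma_k$, whose first two moments agree, so only the remainders contribute. Since $\mathbf E|\xi_k|^{2+\kappa}\le1+M$, the expectation of $f$ changes by at most $Cq_n^{-1-\kappa/2}$, where
$$
C=C_a\big(1+M+\mathbf E|\gamma_1|^{2+\kappa}\big).
$$
After $q_n$ steps the sum has law $\mathcal N(0,\sigma^2)$. Hence, for all $p\in\mathcal P_{\epsilon,M}$,
$$
\mathbf E|\zeta_n|\le\mathbf Ef(\zeta_n)\le\sigma\sqrt{2/\pi}+a+Cq_n^{-\kappa/2}.
$$
Let $n\to\infty$ and then $a\to0$. $\square$

## 6 Appendix

We show that (5.1) can fail when the noise class excludes the Gaussian law.

**Example 6.1.** Take $\sigma=1$, $\epsilon=4$, $M=2$, $S_0=0$ and $0<z_0<1$. The class is nonempty, since it contains symmetric densities of variance one concentrated near $\pm1$. Write $\langle\cdot\rangle$ for the average over the indices $k$ with $x_k\in I$, and consider
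$$
\check S_n=\hat S_n+\tfrac12\big(\langle(y-\hat S_n)^3\rangle-\hat\mu\big),\qquad
\hat\mu=\frac1{6(n-2)}\sum_{k=2}^{n-1}(2y_k-y_{k-1}-y_{k+1})^3 .
$$
Below, $O(\cdot)$ bounds on random variables are in $L_1$ norm unless stated otherwise, and are uniform in $p$ and $S$.

Let $\mu=\mathbf E\xi_1^3$. The summands of $\hat\mu$ have means $6\mu+O(1/n)$ and bounded variances, and they are independent at lags greater than two. So $\hat\mu=\mu+O(n^{-1/2})$.

Next, $y_k-\hat S_n=\xi_k+e_k$, where $e_k=c_k-\langle\xi\rangle$ and $c_k=S(x_k)-\langle S\rangle$. For $x_k\in I$ we have $|c_k|\le2Lh$. Also $\mathbf E\langle\xi\rangle^4=O(q_n^{-2})$ and $q_n^{-1/2}=O(h)$, so $e_k$ has $L_4$ norm $O(h)$. Expanding the cube and using $\langle c\rangle=0$, we get
$$
\langle(\xi+e)^3\rangle=\langle\xi^3-3\xi\rangle+3\langle(\xi^2-1)c\rangle-3\langle\xi^2-1\rangle\langle\xi\rangle+\langle3\xi e^2+e^3\rangle .
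$$
By independence and Hölder's inequality, the last three terms are $O(hq_n^{-1/2})$, $O(q_n^{-1})$ and $O(h^2)$ respectively. Therefore
$$
\check S_n-S(z_0)=B_n+\tfrac12\langle\xi^3-\xi-\mu\rangle+O(h^2+n^{-1/2}).
$$
The remainder is $o(1/\varphi_n)$, because $\beta<2$. The variable $\xi_1^3-\xi_1-\mu$ is centred, with variance at most $\mathbf E\xi_1^6-2\mathbf E\xi_1^4+1\le1$. By (4.3), for $\delta\le2/5$,
$$
\limsup_{n\to\infty}\mathcal R^*_{\delta,n}(\check S_n,0)\le\frac\delta2+\frac1{2\sqrt2}<\frac1{\sqrt\pi}=\mathbf E|\eta| .
$$
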